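\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\title{Pareto optimality of the shortlex source code:\\
a theorem for Markov sources and an arithmetic exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
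An injective source code gives distinct binary words to the admissible strings of all lengths. It is Pareto-optimal if no other such code lowers the expected length at one blocklength without raising it at another. The natural candidate is the shortlex code $C$, which lists the strings by decreasing probability, shorter strings first in case of ties, and uses the shortest free codeword each time. Consider a finite irreducible Markov source with entropy rate $h>0$, and let $r$ be the dimension over $\QQ$ of the span of the log-probabilities of its cycles. We prove that $C$ is Pareto-optimal whenever the source is memoryless or $r\ne2$. The restriction cannot be dropped: for a four-symbol source with $r=2$ and a nonstationary initial law, another injective code is never worse than $C$ and is strictly better at all large blocklengths. For $r\ge3$ we show that
\[
\min_{\widetilde C\ \mathrm{injective}}\ \limsup_{n\to\infty}
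\Bigl(\EE[|\widetilde C(X_1^n)|]-H(X_1^n)\Bigr)=-\frac12-\log_2(h\ln2),
\]
and that $C$ attains the minimum. For aperiodic sources with positive varentropy rate, a Kraft-type inequality describes all achievable sequences of expected lengths up to an additive constant.
\end{abstract}

\section{Introduction}
A prefix code for the block $X_1^n$ has expected length at least $H(X_1^n)$ \cite{CoverThomas}. A decoder that receives a whole file needs less than the prefix property: it is enough that different strings produced by the source have different codewords. Dalai and Leonardi \cite{DalaiLeonardi} showed, on a four-symbol Markov source with forbidden transitions, that the entropy bound can then fail at every blocklength at once. They concluded that optimal coding of sources with memory was not yet well understood.

In this setting strings of different lengths compete for the same codewords, so there is no single quantity to minimize. Della Fiore \cite{DellaFiore} proposed a Pareto comparison: $\widetilde C$ \emph{dominates} $C$ if
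\[
\EE[|\widetilde C(X_1^n)|]\le\EE[|C(X_1^n)|]\qquad(n\ge1)
\]
and at least one of these inequalities is strict. A code that is not dominated is \emph{Pareto-optimal}. He introduced the shortlex code and proved that it dominates the code of \cite{DalaiLeonardi} on their source. This leaves open whether the shortlex code can be dominated in turn, on that source or on others.

When the decoder knows $n$, ranking by probability is optimal by a simple rearrangement argument. The resulting one-to-one codes have been studied in detail \cite{AlonOrlitsky,KV,SV}. For a nonuniform memoryless source their expected length is $H(X_1^n)-\frac12\log_2n+O(1)$ \cite{SV}. When all lengths are encoded together, rearrangement only excludes improvements that move finitely many codewords. Short blocks might borrow codewords from longer ones, which borrow from still longer ones, so that the loss is never paid. The same mechanism makes equilibria of infinite-horizon economies inefficient \cite{BalaskoShell,Cass}. The question is whether the source has enough strings of nearly equal probability and different lengths to sustain such a chain.

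We show that the answer depends on an arithmetic invariant. All sources below are finite irreducible Markov chains with entropy rate $h>0$ and arbitrary initial law. Let $r$ be the dimension over $\QQ$ of the span of the log-probabilities of the cycles, and let $C$ be the shortlex code. Our main result (Theorem~\ref{thm:main}) is that, if the source is memoryless or $r\ne2$, then every injective code $\widetilde C$ satisfies
\begin{equation}\label{eq:intro}
\liminf_{M\to\infty}\sum_{n=1}^{M}\Bigl(\EE[|C(X_1^n)|]-\EE[|\widetilde C(X_1^n)|]\Bigr)\le0 .
\end{equation}
In particular $C$ is Pareto-optimal, with no error term. This includes the Dalai--Leonardi source, for which $r=1$. It also includes almost every positive transition matrix on two or more symbols, for which $r\ge3$.

The value $r=2$ is a true exception. We construct a four-symbol source with $r=2$ on which $C$ is dominated, strictly at every large blocklength (Theorem~\ref{thm:counter}). Its initial law is not stationary. We do not classify the sources with $r=2$ on which this happens, and we do not know whether a stationary one exists. We do prove that the left side of \eqref{eq:intro} is always bounded above by a constant depending only on the source.

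We then return to the entropy bound. For $r\ge3$, the smallest redundancy that can be sustained as $n\to\infty$ is $-\frac12-\log_2(h\ln2)$ (Corollary~\ref{cor:limit}). For these sources, beating the entropy is therefore unrelated to memory or to forbidden transitions. It is possible at all large blocklengths when $h>1/(\sqrt2\ln2)\approx1.0201$, and impossible when $h$ is below this value. For aperiodic sources with positive varentropy rate, a redundancy sequence $(\rho_n)$ is achievable up to an additive constant exactly when the averages of $2^{-\rho_n}$ between consecutive squares are bounded (Theorem~\ref{thm:kraft}).

Sections~\ref{sec:source} and~\ref{sec:code} bound the total probability of the strings whose cost lies in a very short interval. Section~\ref{sec:exchange} writes a competing code as a family of exchanges and proves \eqref{eq:intro}. A chain of borrowings has to cross every scale, so it suffices to block it at infinitely many scales, and Diophantine approximation supplies these. Section~\ref{sec:counter} contains the counterexample, and Section~\ref{sec:entropy} the comparison with entropy.

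\section{The Markov source}\label{sec:source}
Let $(X_i)_{i\ge1}$ be a Markov chain on a finite set $\mathcal X$ with irreducible transition matrix $(p_{xy})$, stationary law $\pi$, and any initial law. For a nonempty string $u$ put
\[
P(u):=\PP(X_1^{|u|}=u),\qquad K(u):=-\log_2P(u).
\]
We call $K(u)$ the \emph{cost} of $u$, and write $\mathcal A$ for the set of \emph{admissible} strings, those with $P(u)>0$. Put $K_n:=K(X_1^n)$ and $H_n:=\EE[K_n]=H(X_1^n)$.

An \emph{edge} is a pair $e=(x,y)$ with $p_{xy}>0$. It has cost $K(e):=-\log_2p_{xy}$ and frequency $\pi_e:=\pi_xp_{xy}$. A path has cost $K$ equal to the sum of its edge costs, and probability $P=2^{-K}$. Thus the cost of a string is the cost of its initial symbol plus that of a path. We assume that $h=\sum_e\pi_eK(e)>0$.

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the source, as does $c>0$, which may change from line to line. A cycle of cost zero would make the chain deterministic. Hence all cycles have positive cost, and
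\begin{equation}\label{eq:linear}
c|u|-O(1)\le K(u)\lesssim|u|\qquad(u\in\mathcal A).
\end{equation}

\begin{definition}[Cost dimension]
Let $V\subset\mathbb R$ be the $\QQ$-linear span of the costs of the cycles, and let $r:=\dim_\QQ V$. The source is \emph{exceptional} if $r=2$ and $K(u)-K(v)\notin V$ for some $u,v\in\mathcal A$.
\end{definition}

A memoryless source is never exceptional, since the cost of each symbol is the cost of a cycle of length one.

Fix a state $o$. A \emph{head} is an admissible string that ends at its first occurrence of $o$. A \emph{loop} is a path from $o$ that ends at its first return to $o$. A \emph{tail} is a path from $o$, possibly empty, that does not return. An admissible string either avoids $o$ or is, in a unique way, a head followed by zero or more loops and a tail.

We use the following standard facts about finite chains. The heads have total probability $1$, and so do the loops. The tails have total probability $\bar\ell$, the mean length of a loop. The heads, loops, tails and strings avoiding $o$ of length $m$ have total probability $O(e^{-cm})$. If a function $F$ on edges is extended additively to paths and strings, then
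\begin{equation}\label{eq:cycle}
\sum_{\text{loops }\lambda}P(\lambda)F(\lambda)=\bar\ell\sum_e\pi_eF(e).
\end{equation}
In particular, the mean cost of a loop is $\bar K:=\bar\ell h$.

Any cycle can be inserted into a closed path through $o$, so the costs of the loops span $V$. Choose $r$ loops whose costs $\kappa_1,\dots,\kappa_r$ form a basis, and set
\[
\theta:=(\kappa_2/\kappa_1,\dots,\kappa_r/\kappa_1),\qquad
q(T):=\min\{m\ge1:\ \|m\theta\|\le1/T\}\quad(T\ge1).
\]
Here $\|\cdot\|$ is the distance to the integer lattice in the maximum norm, and $q(T)=1$ if $r=1$. Dirichlet's theorem gives $q(T)\le\lceil T\rceil^{r-1}$. We need lower bounds at infinitely many scales. Both parts of the next lemma are classical. The second is due to Jarn\'ik (see \cite[Thm.~4(ii)]{Moshchevitin}), and we include its short proof.

\begin{lemma}[Separated scales]\label{lem:scales}
\textup{(i)} If $r=2$, there are infinitely many integers $Q$ such that $\|m\theta\|>1/(2Q)$ for $0<m<Q$. For these, $q(T)\ge Q$ whenever $T\ge2Q$.

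\textup{(ii)} If $r\ge3$, then $q(T)/T$ is unbounded over the positive integers $T$.
\end{lemma}

\begin{proof}
For (i), take the denominators of the convergents of the irrational number $\theta$.

For (ii), dropping coordinates can only decrease $q$, so assume $\theta\in\mathbb R^2$. Suppose $q(T)\le MT$ for all integers $T\ge1$. Let $m_1<m_2<\cdots$ be the integers at which $\|m\theta\|$ reaches a new minimum, and let $\epsilon_j:=\|m_j\theta\|\downarrow0$. Taking $T=\lfloor1/\epsilon_j\rfloor+1$ gives $m_{j+1}\le q(T)\le2M/\epsilon_j$. Let $z_j\in\ZZ^3$ be the lattice point nearest to $m_j(1,\theta)$. Column operations give
\[
|\det(z_{j-1},z_j,z_{j+1})|\le6m_{j+1}\epsilon_j\epsilon_{j-1}\le12M\epsilon_{j-1},
\]
so this integer vanishes for large $j$. Consecutive vectors are not proportional, because $m_j$ increases while $\epsilon_j$ decreases. Hence all $z_j$ with $j$ large lie in one rational plane through the origin. This plane contains $\lim z_j/m_j=(1,\theta)$, contradicting the independence of $\kappa_1,\kappa_2,\kappa_3$.
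\end{proof}

\section{The shortlex code and the distribution of costs}\label{sec:code}
An \emph{injective code} is a one-to-one map $\mathcal A\to\{0,1\}^+$. The following one was defined in \cite{DellaFiore} for the Dalai--Leonardi source.

\begin{definition}[Shortlex code]
List $\mathcal A$ by increasing cost, breaking ties by increasing length and then lexicographically. The code $C$ maps the $j$th string to the $j$th nonempty binary word in shortlex order. This word has length $\lfloor\log_2(j+1)\rfloor$.
\end{definition}

Write $L_n:=\EE[|C(X_1^n)|]$, and $\widetilde L_n$ for the same quantity under another code $\widetilde C$. Let
\[
\cN(t):=\#\{u\in\mathcal A:K(u)\le t\},\qquad f(x):=2^{-x}\1_{\{x\ge0\}}.
\]
The growth of $\cN$ follows from renewal theory. Counts of this kind are familiar from Tunstall coding \cite{SavariGallager} and from random typing \cite{BochkarevLerner,ConradMitzenmacher}.

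\begin{lemma}[Position of a string]\label{lem:position}
If $r\ge2$, then $\cN(t)\sim2^t/(h\ln2)$. The position of $u$ in the list is $(1+o(1))2^{K(u)}/(h\ln2)$ as $K(u)\to\infty$.
\end{lemma}

\begin{proof}
We have $2^{-t}\cN(t)=\sum_uP(u)f(t-K(u))$. The cost of a random loop is nonarithmetic. By the key renewal theorem \cite[Ch.~XI]{Feller}, the same sum taken over finite sequences of loops is bounded and tends to $\bar K^{-1}\int f=1/(\bar K\ln2)$. By dominated convergence, heads and tails multiply this limit by $\bar\ell$, and strings avoiding $o$ contribute $o(1)$. Finally, the position of $u$ lies between $\cN(K(u)-\epsilon)$ and $\cN(K(u))$ for every $\epsilon>0$.
\end{proof}

For Pareto optimality we need to look at cost intervals of width about $n^{-1/2}$, and to give extra weight to atypical strings. Let $n_e(u)$ be the number of times $u$ uses the edge $e$, and define the \emph{deviation}
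\[
y(u):=1+\sum_e\bigl|n_e(u)-\pi_eK(u)/h\bigr|.
\]
Since $\sum_en_e(u)=|u|-1$, we have $\bigl||u|-K(u)/h\bigr|\le y(u)$. By \eqref{eq:linear}, there are constants $0<c_0<B_0$ such that, for large $N$, strings longer than $N$ cost at least $c_0N$ and strings shorter than $2N$ cost at most $B_0N$. Put $J_N:=[c_0N,B_0N]$.

\begin{lemma}[Spreading of costs]\label{lem:spread}
Let $T$ be a sufficiently large integer and $N=T^2$. For every $R\ge1$ and every interval $I\subset J_N$,
\[
\sum_{u\in\mathcal A:\ K(u)\in I}P(u)\,e^{y(u)/T}\lesssim R^{r-1}\Bigl(|I|+\frac1{q(RT)}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $q=q(RT)$. By covering $I$, it suffices to prove the bound $O(R^{r-1}/q)$ for $I=[t,t+1/q]$ with $t\in J_N$. As $R^{r-1}/q\ge(2T)^{1-r}$, errors of size $O(e^{-cT})$ are harmless.

For any signs $\epsilon_e=\pm1$,
\[
\sum_e\epsilon_e\bigl(n_e(u)-\pi_eK(u)/h\bigr)=F(u)+O(1),
\qquad F(e):=\epsilon_e-\frac{K(e)}h\sum_{e'}\epsilon_{e'}\pi_{e'},
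\]
and $\sum_e\pi_eF(e)=0$. There are finitely many choices of signs, so we may replace $y$ by one such $F$.

\smallskip
\noindent\emph{(i) Sequences of loops.}
For $t\le B_0N$, let $W(t)$ be the sum of $Pe^{F/T}$ over the finite sequences of loops with cost in $[t,t+1/q]$. Let $(K^s,F^s)$ be the sum of $(K,F)$ over a Poisson$(s)$ number of independent random loops. Since $\int_0^\infty e^{-s}s^m/m!\,ds=1$,
\[
W(t)=\int_0^\infty\EE\bigl[e^{F^s/T};\ K^s\in[t,t+1/q]\bigr]\,ds.
\]
Each loop $\lambda$ occurs a Poisson$(sP(\lambda))$ number of times, independently of the others. For $\sigma=\pm1$, let $\PP^\sigma$ be the law under which these means are multiplied by $e^{(F+\sigma K)(\lambda)/T}$. On the event above, $e^{\sigma(K^s-t)/T}\ge e^{-1}$. The integrand is therefore at most
\[
e\cdot\exp\Bigl(-\frac{\sigma t}T+s\sum_\lambda P(\lambda)\bigl(e^{(F+\sigma K)(\lambda)/T}-1\bigr)\Bigr)\,\PP^\sigma(K^s\in[t,t+1/q]).
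\]
By \eqref{eq:cycle} and the exponential decay of loop lengths, the exponent is $\sigma(s\bar K-t)/T+O(s/T^2)$. Choose $\sigma$ to make the first term nonpositive, and use $s\bar K\le|s\bar K-t|+B_0T^2$. This gives
\begin{equation}\label{eq:W}
W(t)\lesssim\int_0^\infty e^{-|s\bar K-t|/(2T)}\,\PP^\sigma(K^s\in[t,t+1/q])\,ds\lesssim T.
\end{equation}

\smallskip
\noindent\emph{(ii) Concentration.}
Suppose now that $t\ge c_0N/2$. The range $s\bar K\le t/2$ contributes $O(e^{-cT})$ to \eqref{eq:W}. In the remaining range, each of the $r$ chosen loops occurs with mean $\gtrsim T^2$, so
\[
\bigl|\EE^\sigma e^{2\pi i\xi K^s/\kappa_1}\bigr|\le\exp\bigl(-cT^2(\|\xi\|^2+\|\xi\theta\|^2)\bigr).
\]
Esseen's inequality \cite[Ch.~1]{Petrov} states that a random variable $Z$ lies in any given interval of length $1/q$ with probability $O\bigl(q^{-1}\int_{-q}^q|\EE e^{2\pi i\xi Z}|\,d\xi\bigr)$. Hence
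\[
\PP^\sigma(K^s\in[t,t+1/q])\lesssim\frac1q\int_{-1/2}^{1/2}e^{-cT^2\zeta^2}\sum_{|m|\le q}e^{-cT^2\|(m+\zeta)\theta\|^2}\,d\zeta .
\]
As $m$ runs through $q$ consecutive integers, the points $(m+\zeta)\theta$ are $1/(RT)$-separated in the torus, by the definition of $q$. For each $j\ge1$, only $O((jR)^{r-1})$ of them are within $j/T$ of the origin. The inner sum is thus $O(R^{r-1})$, and the probability is $O(R^{r-1}/(qT))$. By \eqref{eq:W}, $W(t)\lesssim R^{r-1}/q$.

\smallskip
\noindent\emph{(iii) Heads and tails.}
Let $t\in J_N$. A head and a tail of total cost $\kappa$ contribute their weight $Pe^{F/T}$ times $W(t-\kappa)$. For large $T$ these weights have bounded sum, so (ii) handles the pairs with $\kappa\le c_0N/2$. The other pairs have total weight $O(e^{-cN})$, and for them we use $W\lesssim T$. The strings that avoid $o$ and cost at least $c_0N$ also have total weight $O(e^{-cN})$.
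\end{proof}

\section{An exchange bound}\label{sec:exchange}
Fix an injective code $\widetilde C$, and define its gains over $C$ by
\[
g_n:=L_n-\widetilde L_n,\qquad G:=\liminf_{M\to\infty}\sum_{n\le M}g_n .
\]
For $k\ge1$ let $A_k:=\{u:|C(u)|\le k\}$, define $\widetilde A_k$ likewise, and let $t_k$ be the largest cost in $A_k$. Since $|\widetilde A_k|\le2^{k+1}-2=|A_k|$, we can match each $v\in\widetilde A_k\setminus A_k$ with a different $u\in A_k\setminus\widetilde A_k$. We call the resulting triples $(k,u,v)$ \emph{exchanges}. Each has $K(u)\le t_k\le K(v)$, and we set
\[
\delta:=K(v)-K(u),\qquad d:=P(u)-P(v)=(2^\delta-1)P(v)\ge\tfrac12\delta P(v).
\]
The number $d$ is the net loss caused by the exchange.

An exchange is \emph{active at $N$} if $|v|<|u|$, $|v|<2N$ and $|u|>N$. In that case $\delta>0$, because $u$ precedes $v$ in the list and ties are broken by length. With $Y:=\max\{y(u),y(v)\}$ and $z:=Y/N$, we also have
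\begin{equation}\label{eq:dev}
(|u|-|v|)+\delta/h\le y(u)+y(v)\le2Y .
\end{equation}
Summing over the exchanges active at $N$, define
\[
\Phi_N(s):=\sum_{\text{active},\ \delta\le sz}zP(v),\qquad
\Psi_N:=\sum_{\text{active}}z^3P(v).
\]
Thus $\Phi_N(s)$ controls how much can be passed on cheaply to longer blocks at scale $N$.

\begin{lemma}[Exchange criterion]\label{lem:criterion}
Suppose that, for some $B$ and infinitely many $N$,
\begin{equation}\label{eq:A}
\Psi_N\le B,\qquad\Phi_N(s)\le Bs\quad\text{for all }s\ge1 .
\end{equation}
Then $G$ is at most an absolute constant times $B$. If in addition
\begin{equation}\label{eq:B}
\inf_{s>0}\ \liminf_{N\to\infty}\Phi_N(s)=0,
\end{equation}
then $G\le0$.
\end{lemma}

\begin{proof}
Assume $G>0$, possibly infinite. Let $\psi(n):=\min\{1,(2-n/N)^+\}$ and $\phi:=\psi^3$. For a string $w$ write $\psi_w:=\psi(|w|)$ and $\phi_w:=\phi(|w|)$. The sum $G_N:=\sum_n\phi(n)g_n$ is a convex combination of the partial sums $\sum_{n\le M}g_n$ with $N\le M<2N$. Hence $\liminf_NG_N\ge G$.

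For each string $w$ we have $|C(w)|-|\widetilde C(w)|=\sum_k(\1_{\widetilde A_k}(w)-\1_{A_k}(w))$. Unmatched strings of $A_k\setminus\widetilde A_k$ only lower $G_N$, so
\[
G_N\le\sum_{\text{exchanges}}\bigl(\phi_vP(v)-\phi_uP(u)\bigr)
=\sum_{\text{exchanges}}\bigl((\phi_v-\phi_u)P(v)-\phi_ud\bigr).
\]
Only finitely many terms are nonzero. An exchange that is not active has $\phi_v\le\phi_u$. An active one has $0\le\psi_v-\psi_u\le2z$ by \eqref{eq:dev}. Therefore
\begin{equation}\label{eq:basic}
G_N+\sum_{\text{exchanges}}\phi_ud\le6\sum_{\text{active}}\psi_v^2\,zP(v).
\end{equation}

\smallskip
\noindent\emph{(i) The total loss is finite.}
Consider an active exchange. If $100z\le\psi_u\min\{\delta,1\}$, then $\psi_v\le2\psi_u$, and
\[
6\psi_v^2zP(v)\le\tfrac14\phi_u\delta P(v)\le\tfrac12\phi_ud .
\]
Otherwise $\psi_v\le\min\{1,102z/\min\{\delta,1\}\}$, so $\psi_v^2\le102^2(\min\{1,z/\delta\}^2+z^2)$. We move the terms of the first kind to the left of \eqref{eq:basic} and split the others dyadically according to $\delta/z$. For the $N$ in \eqref{eq:A} this gives
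\[
G_N+\frac12\sum_{\text{exchanges}}\phi_ud
\le6\cdot102^2\Bigl(\Psi_N+\Phi_N(1)+\sum_{i\ge1}4^{1-i}\Phi_N(2^i)\Bigr)\le36\cdot102^2B .
\]
Let $N\to\infty$. Since $\phi\to1$ pointwise, we obtain the bound on $G$, and also $\sum_{\text{exchanges}}d<\infty$.

\smallskip
\noindent\emph{(ii) No gain survives.}
An exchange is active for only finitely many $N$. By (i), $\sum_{\text{active}}d\to0$ as $N\to\infty$ through all integers. If $\delta>sz$, then $zP(v)\le2d/s$. So \eqref{eq:basic} gives, for every $s>0$,
\[
G_N\le6\Phi_N(s)+\frac{12}s\sum_{\text{active}}d .
\]
Hence $G\le6\liminf_N\Phi_N(s)$ for every $s>0$, which is incompatible with \eqref{eq:B}.
\end{proof}

We can now combine the criterion with the arithmetic of the source.

\begin{theorem}[Pareto optimality]\label{thm:main}
Consider a finite irreducible Markov source with $h>0$ and any initial law. There is a constant $B_*$, depending only on the source, such that every injective code $\widetilde C$ satisfies
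\[
\liminf_{M\to\infty}\sum_{n\le M}(L_n-\widetilde L_n)\le B_* .
\]
If the source is not exceptional, in particular if it is memoryless or $r\ne2$, one can take $B_*=0$, and the shortlex code is Pareto-optimal.
\end{theorem}

\begin{proof}
A dominating code has $G>0$. It therefore suffices to verify \eqref{eq:A} for every source, with $B$ independent of $\widetilde C$, and \eqref{eq:B} for every source that is not exceptional.

Let $N=T^2$ with $T$ a large integer. In an active exchange both costs lie in $J_N$. All strings of $A_k$ then have length $O(N)$ by \eqref{eq:linear}, so $k\lesssim N$. Say that the exchange has \emph{size} $j\ge1$ if $(j-1)T<Y\le jT$. Then $z\le j/T$.

Charge an active exchange of size $j$ to a string $w\in\{u,v\}$ with $y(w)=Y$. We have
\[
P(v)\le P(w)\le e^{1-j}P(w)e^{y(w)/T},\qquad|K(w)-t_k|\le\delta,
\]
and for each $k$ a string is charged at most once. Applying Lemma~\ref{lem:spread} for each $k$ gives
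\[
\sum_{\text{active, size }j,\ \delta\le x}P(v)\lesssim T^2e^{-j}R^{r-1}\Bigl(x+\frac1{q(RT)}\Bigr)\qquad(x>0,\ R\ge1).
\]
By \eqref{eq:dev}, the choice $x=2hjT$ covers all active exchanges of size $j$. With $R=1$ we get $\Psi_N\lesssim\sum_jj^4e^{-j}\lesssim1$. The choice $x=sj/T$ shows that size $j$ contributes
\begin{equation}\label{eq:size}
O\Bigl(j^2e^{-j}R^{r-1}\Bigl(s+\frac T{q(RT)}\Bigr)\Bigr)
\end{equation}
to $\Phi_N(s)$.

\smallskip
\noindent\emph{Case $r\ge3$.}
Take $R=1$. By Lemma~\ref{lem:scales}(ii), there is a sequence of $T$ along which $T/q(T)\to0$. Along it $\Phi_N(s)\lesssim s+o(1)$, uniformly in $s$. This gives \eqref{eq:A} and \eqref{eq:B}.

\smallskip
\noindent\emph{Case $r=1$.}
The costs of the simple cycles generate a discrete group. Erasing cycles from a string shows that all costs lie in finitely many cosets of this group. Distinct costs therefore differ by at least some $\delta_0>0$. Size $j$ contributes to $\Phi_N(s)$ only if $\delta_0\le sj/T$, that is, $T\le sj/\delta_0$. By \eqref{eq:size}, $\Phi_N(s)\lesssim s\sum_jj^3e^{-j}$ for all $s>0$. This gives both conditions.

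\smallskip
\noindent\emph{Case $r=2$.}
Let $Q$ be as in Lemma~\ref{lem:scales}(i). Taking $T=2Q$ and $R=1$ in \eqref{eq:size} gives $\Phi_N(s)\lesssim s+1$, and hence \eqref{eq:A}.

Now suppose that the source is not exceptional. Extend the two coordinate maps of the basis $\kappa_1,\kappa_2$ to $\QQ$-linear functionals on the span of all edge costs and initial costs. Let $D$ be a common denominator of their values at these finitely many costs. For an active exchange, $\delta\in V$, and
\[
\sum_e|n_e(v)-n_e(u)|\le y(u)+y(v)+\delta/h\le4Y .
\]
Since $Y\ge1$, there is a constant $B_1$ such that
\[
\delta=\frac{\kappa_1}D(m'+m\theta),\qquad m,m'\in\ZZ,\quad|m|\le B_1Y .
\]
Fix $R\ge1$ and take $T=\lceil2Q/R\rceil$, so that $2Q\le RT\le3Q$ for large $Q$. If the size satisfies $j\le R/(4B_1)$, then $|m|<Q$. Since $\delta>0$, we obtain
\[
\delta\ge\frac{\kappa_1}{2DQ}\ge\frac{\kappa_1}{DRT},\qquad\text{while}\qquad z\le\frac R{4B_1T}.
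\]
So there is $s_R\in(0,1]$, independent of $Q$, for which these sizes contribute nothing to $\Phi_N(s_R)$. As $T/q(RT)\le3$, \eqref{eq:size} gives
\[
\liminf_{N\to\infty}\Phi_N(s_R)\lesssim R\sum_{j>R/(4B_1)}j^2e^{-j}.
\]
The right side tends to $0$ as $R\to\infty$, which proves \eqref{eq:B}.
\end{proof}

\section{A source on which the shortlex code is dominated}\label{sec:counter}
When $r=2$, a typical cost class near blocklength $n$ has probability of order $n^{-1/2}$. We choose the initial law so that each such class in one family has a twin of almost the same cost. We then show that the codeword length jumps between a class and its twin often enough to carry a chain of borrowings.

Let $0<p<1$ and $\bar p:=1-p$. On $\{\sA,\sB,\sC,\sD\}$ take the transitions
\[
\sA,\sB,\sD\to\{\sA,\sB,\sC\}\ \ (p,\ \bar p/2,\ \bar p/2),\qquad\sC\to\sD\ \ (1).
\]
This chain is irreducible and aperiodic. Put
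\[
a:=-\log_2p,\qquad b:=1-\log_2\bar p,\qquad\Lambda(i,l):=ai+bl .
\]
Fix $p$ such that $b/a$ is irrational with unbounded partial quotients and, for every $\eta>0$ and all $m\ge1$,
\begin{equation}\label{eq:dioph}
\|ma\|,\ \|mb\|,\ \|mb/a\|\gtrsim_\eta m^{-1-\eta},\qquad
\max\{\|ma\|,\|mb\|\}\gtrsim_\eta m^{-1/2-\eta}.
\end{equation}
Almost every $p$ will do. The conditions on the single numbers $a$, $b$, $b/a$ hold for almost all reals, and these numbers are smooth functions of $p$ with nonzero derivative. By Schmidt's theorem \cite{Schmidt}, the last condition holds at almost every point of a $C^3$ plane curve with nonvanishing curvature, and $2^{-a}+2^{1-b}=1$ is such a curve. For this $p$ we have $r=2$.

We use two standard consequences of \eqref{eq:dioph} \cite[Ch.~2, \S3]{KN}. For $\alpha\in\{a,b,b/a\}$,
\begin{equation}\label{eq:recip}
\sum_{m\le M}\frac1{m\|m\alpha\|}\lesssim_\eta M^\eta ,
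\end{equation}
and every arithmetic progression with $M$ terms and difference $\pm\alpha$ has discrepancy $O_\eta(M^{-1+\eta})$ modulo $1$.

Since the partial quotients of $b/a$ are unbounded, we can choose $v_1,v_2,\ldots\in\ZZ^2$ with
\[
|v_{j+1}|\ge2|v_j|,\qquad0<\Lambda(v_{j+1})\le\tfrac13\Lambda(v_j),\qquad\sum_j|v_j|\Lambda(v_j)<\infty .
\]
Different subsequences of $(\Lambda(v_j))$ have different sums. Passing to a subsequence, we may therefore assume that $\gamma:=\sum_j\Lambda(v_j)$ is outside the countable set $a\QQ+b\QQ$. For integers $s\ge1$ put
\[
w_s:=\sum_{|v_j|\le s}v_j,\qquad\varepsilon_s:=\gamma-\Lambda(w_s).
\]
Then
\begin{equation}\label{eq:twin}
|w_s|\le2s,\qquad\varepsilon_s>0,\qquad\sum_s\varepsilon_s\le\sum_j|v_j|\Lambda(v_j)<\infty .
\end{equation}
The initial law is $\PP(X_1=\sA)=2^{-\gamma_0}$ and $\PP(X_1=\sB)=2^{-\gamma_0-\gamma}$, where $\gamma_0:=\log_2(1+2^{-\gamma})$.

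For $x=(i,l)$, let $\mathcal S_\sA(x)$ consist of the admissible strings that start with $\sA$ and, after the first symbol, contain $i$ symbols $\sA$ and $l$ symbols from $\{\sB,\sC\}$. Define $\mathcal S_\sB(x)$ likewise for strings starting with $\sB$. These sets are exactly the cost classes, with costs $\gamma_0+\Lambda(x)$ and $\gamma_0+\gamma+\Lambda(x)$. The \emph{twin} of $\mathcal S_\sA(x)$ at scale $s$ is $\mathcal S_\sB(x-w_s)$. Its cost is larger by exactly $\varepsilon_s$.

Call a string \emph{complete} if it does not end in $\sC$. A class with index $(i,l)$ has $\binom{i+l}l\binom lj$ complete strings of length $1+i+l+j$. The total probability of its complete strings is a constant multiple of
\[
\varpi(i,l):=\binom{i+l}lp^i\bar p^{\,l}.
\]

To locate the jumps of the codeword length, we need a finer estimate than Lemma~\ref{lem:position}.

\begin{lemma}[Increments of the counting function]\label{lem:increment}
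For $\Delta\in\{a,b\}$, as $t\to\infty$,
\[
\log_2\cN(t+\Delta)-\log_2\cN(t)=\Delta+O(t^{-0.99}).
\]
\end{lemma}

\begin{proof}
Let $Z(t):=\sum_{i,l\ge0}\varpi(i,l)f(t-ai-bl)$. Separating strings by their first symbol and by whether they end in $\sC$ expresses $2^{-t}\cN(t)$ as a fixed linear combination of four translates of $Z$. By Lemma~\ref{lem:position}, $2^{-t}\cN(t)$ has a positive limit. So it suffices to prove $Z(t+\Delta)-Z(t)=O(t^{-0.99})$. The renewal equation
\[
p\bigl(Z(t)-Z(t-a)\bigr)+\bar p\bigl(Z(t)-Z(t-b)\bigr)=f(t)
\]
reduces this to the case $\Delta=a$.

Put $\bar c:=pa+\bar pb$, $\tau:=t-ai-bl$ and $\xi_l:=(l-\bar pt/\bar c)/\sqrt t$. With $\varpi(-1,l):=0$,
\[
Z(t+a)-Z(t)=\sum_{i\ge-1,\ l\ge0,\ \tau\ge0}\bigl(\varpi(i+1,l)-\varpi(i,l)\bigr)2^{-\tau},
\qquad
pl-\bar pi=\frac{\bar c\,\xi_l\sqrt t+\bar p\tau}a .
\]
The sum has $O(t^2)$ terms. Those with $\tau>\ln^2t$ contribute $O(t^{-2})$ in total. By Hoeffding's inequality, so do the remaining ones with $|\xi_l|>\ln t$. For all other terms, $i+l=t/\bar c+O(\sqrt t\ln t)$, and Stirling's formula gives
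\[
\varpi(i+1,l)-\varpi(i,l)=\varpi(i,l)\,\frac{pl-\bar p(i+1)}{i+1}
=\frac{\Gamma(\xi_l)}t+O(t^{-3/2}\ln^4t).
\]
Here $\Gamma(\xi):=\beta_1\xi e^{-\beta_2\xi^2}$, with $\beta_1,\beta_2>0$ depending only on $p$. Summing the geometric series over $i$, we obtain
\[
Z(t+a)-Z(t)=\frac1t\sum_{l:\ |\xi_l|\le\ln t}\Gamma(\xi_l)\,\chi\Bigl(\frac{t-bl}a\Bigr)+O(t^{-1}\ln^5t),
\qquad\chi(x):=\frac{2^{-a\{x\}}}{1-2^{-a}},
\]
where $\{x\}$ is the fractional part.

Let $\bar\chi:=\int_0^1\chi$. Koksma's inequality \cite[Ch.~2, Thm.~5.1]{KN} bounds the error of an average by the variation of the function times the discrepancy. Hence the sum of $\chi((t-bl)/a)-\bar\chi$ over any subinterval of our range of $l$ is $O_\eta(t^\eta)$. Since $\Gamma$ has bounded variation, summation by parts lets us replace $\chi$ by $\bar\chi$ at a cost $O_\eta(t^{-1+\eta})$. Finally, $\Gamma$ is odd, so comparison with an integral gives $\sum_l\Gamma(\xi_l)=O(1)$. Take $\eta=0.01$.
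\end{proof}

Divide the blocklengths into the groups
\[
I_s:=\{n:\ s^2\le n<(s+1)^2\},\qquad s\ge1 .
\]

\begin{lemma}[Jumps between twins]\label{lem:jumps}
For all large $s$ there is a set $\mathcal G_s\subset\ZZ^2$ with $s\lesssim|\mathcal G_s|\le s^2$ such that each $x\in\mathcal G_s$ has the following properties.

\textup{(i)} For each $n\in I_s\cup I_{s+1}$, the strings of length $n$ have total probability $\gtrsim s^{-2}$, both in $\mathcal S_\sA(x)$ and in its twin.

\textup{(ii)} For some $k$, we have $|C(u)|=k$ for all $u\in\mathcal S_\sA(x)$ with $|u|\in I_{s+1}$, and $|C(v)|=k+1$ for all $v$ in the twin.
\end{lemma}

\begin{proof}
Consider the $s^2$ lattice points $x=(i,l)$ in the box
\[
\frac{s^2}{p+3\bar p/2}\,(p,\bar p)+[10s,11s)\times[0,s).
\]
They satisfy $s^2+10s\le1+i+\frac32l\le s^2+13s$ and $s^2\lesssim l\le s^2$. A length $n\in I_s\cup I_{s+1}$ corresponds to $j=n-1-i-l=l/2+O(s)$. By Stirling's formula, $\varpi(x)\asymp1/s$ and $\binom lj2^{-l}\asymp1/s$. The same estimates hold at $x-w_s$, by \eqref{eq:twin}. This proves (i) throughout the box.

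By Chebyshev's inequality, at most a fraction $(l/4)/(5s)^2\le1/100$ of the complete strings in $\mathcal S_\sA(x)$ have length at most $(s+2)^2$. Appending $\sD$ maps the incomplete strings injectively to complete strings of the same class. Thus at most a fraction $1/50$ of the class has length below $(s+2)^2$. Since the class is listed by length, all its strings with length in $I_{s+1}$ lie in its first half.

Let $M_x:=\cN(\gamma_0+\Lambda(x))$ be the position of the last string of $\mathcal S_\sA(x)$. By Lemma~\ref{lem:position},
\[
|\mathcal S_\sA(x)|\ge2^{\Lambda(x)}\varpi(x)\ge c_1M_x/s
\]
for a constant $c_1>0$. Let $\mathcal G_s$ be the set of points in the box with
\begin{equation}\label{eq:good}
\{\log_2M_x\}\le\frac{c_1}{4s}.
\end{equation}
For such a point put $k+1:=\lfloor\log_2M_x\rfloor$. Then $M_x-|\mathcal S_\sA(x)|/4\le2^{k+1}\le M_x$. The last codeword of length $k$, which has position $2^{k+1}-2$, is therefore used in the second half of the class. So $|C(u)|\le k<|C(v)|$ for the strings in (ii). By Lemma~\ref{lem:position}, all these strings have position $(1+o(1))2^{k+1}$, and (ii) follows.

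It remains to count the solutions of \eqref{eq:good}. Cover all but $o(s^2)$ points of the box by disjoint $R\times R$ lattice squares inside it, where $R=\lfloor s^{0.9}\rfloor$. By Lemma~\ref{lem:increment}, the function $\log_2M_x-\Lambda(x)$ varies by $O(Rs^{-1.98})=o(1/s)$ on each square. Put $M=\lfloor s^{1.2}\rfloor$. By the Erd\H os--Tur\'an inequality \cite[Ch.~2, Thm.~2.5]{KN}, the values of $\Lambda$ on a square have discrepancy modulo $1$ at most a constant times
\[
\frac1M+\sum_{m\le M}\frac1m\Bigl|\frac1{R^2}\sum_xe^{2\pi im\Lambda(x)}\Bigr|
\le\frac1M+\frac1{R^2}\sum_{m\le M}\frac1{m\|ma\|\|mb\|}
\lesssim_\eta\frac1M+\frac{M^{1/2+2\eta}}{R^2}.
\]
In the last step we bounded the larger of $\|ma\|,\|mb\|$ from below by \eqref{eq:dioph}, and then used \eqref{eq:recip}. For small $\eta$ the discrepancy is $o(1/s)$. Hence a fraction $(c_1/4+o(1))/s$ of each square satisfies \eqref{eq:good}, uniformly over the squares, and $|\mathcal G_s|\gtrsim s$.
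\end{proof}

We can now build the chain of borrowings.

\begin{theorem}[Failure in dimension two]\label{thm:counter}
For the irreducible aperiodic four-symbol source of this section, which has $r=2$, there are an injective code $\widetilde C$ and an integer $n_0$ such that
\[
\widetilde L_n=L_n\quad(n<n_0),\qquad\widetilde L_n<L_n\quad(n\ge n_0).
\]
\end{theorem}

\begin{proof}
Choose a small $\mu_1>0$ and set $\mu_{s+1}:=2^{\varepsilon_s}(1+s^{-2})\mu_s$. By \eqref{eq:twin}, $\mu_1\le\mu_s\lesssim\mu_1$. Then choose $s_0$ large, and carry out the following stage for every $s\ge s_0$.

For $x\in\mathcal G_s$, let $P_x$ be the probability of a single string in the twin of $\mathcal S_\sA(x)$. Let $\nu_x$ be the least multiple of $|I_s||I_{s+1}|$ with $\nu_xP_x\ge\mu_s/|\mathcal G_s|$. Since $P_x\le2^{-cs^2}$, for $s\ge s_0$ we have
\[
\frac{\mu_s}{|\mathcal G_s|}\le\nu_xP_x<(1+s^{-2})\frac{\mu_s}{|\mathcal G_s|}.
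\]
Select $\nu_x$ strings of the twin, divided equally among the lengths in $I_s$. Select $\nu_x$ strings of $\mathcal S_\sA(x)$, divided equally among the lengths in $I_{s+1}$. The probability required at each length is $O(\mu_1s^{-2})$, so Lemma~\ref{lem:jumps}(i) provides enough strings if $\mu_1$ is small. Pair the two selections and swap the codewords in each pair.

At stage $s$, the selected strings starting with $\sB$ have lengths in $I_s$, and those starting with $\sA$ have lengths in $I_{s+1}$. No string is selected twice, so the result is an injective code $\widetilde C$.

By Lemma~\ref{lem:jumps}(ii), each swap saves one bit on a string of probability $P_x$ and adds one bit on a string of probability $2^{\varepsilon_s}P_x$. Stage $s$ therefore lowers the expected length at each $n\in I_s$ by at least $\mu_s/|I_s|$. It raises the expected length at each $n\in I_{s+1}$ by strictly less than $\mu_{s+1}/|I_{s+1}|$, and stage $s+1$ more than repays this. The theorem follows with $n_0=s_0^2$.
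\end{proof}

\section{Comparison with the block entropy}\label{sec:entropy}
We return to a general source as in Section~\ref{sec:source}. The first result gives the asymptotic form of the entropy bound for injective codes. Its equidistribution step is the one used by Merhav and Szpankowski for the Shannon code \cite{MS}.

\begin{corollary}[Optimal limiting redundancy]\label{cor:limit}
Let $r\ge3$ and $\rho_*:=-\frac12-\log_2(h\ln2)$. Then
\[
\lim_{n\to\infty}(L_n-H_n)=\rho_*,\qquad\limsup_{n\to\infty}(\widetilde L_n-H_n)\ge\rho_*
\]
for every injective code $\widetilde C$. In particular, an injective code with $\widetilde L_n<H_n$ for all large $n$ exists if $h>1/(\sqrt2\ln2)$, and does not exist if $h<1/(\sqrt2\ln2)$.
\end{corollary}

\begin{proof}
For an integer $m\ne0$, consider the matrix with entries $p_{xy}e^{2\pi imK(x,y)}$ on the edges and $0$ elsewhere. By Wielandt's theorem \cite[Thm.~8.4.5]{HJ}, its spectral radius is less than $1$ unless it equals $e^{2\pi i\alpha}D(p_{xy})D^{-1}$ with $\alpha$ real and $D$ diagonal. In that case every cycle $\lambda$ would satisfy $mK(\lambda)\in\alpha\ZZ+\ZZ$, forcing $r\le2$. Thus $\EE[e^{2\pi imK_n}]\to0$, and $K_n$ becomes uniformly distributed modulo $1$.

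Lemma~\ref{lem:position} gives $|C(u)|=\lfloor K(u)-\log_2(h\ln2)+o(1)\rfloor$, uniformly as $|u|\to\infty$. Taking expectations proves the first claim. If the second failed, $L_n-\widetilde L_n$ would eventually exceed a positive constant, contradicting Theorem~\ref{thm:main}.
\end{proof}

A code can do much better than $\rho_*$ on a sparse set of blocklengths. The last theorem describes all such trade-offs up to a bounded number of bits.

\begin{theorem}[A Kraft inequality for blocklengths]\label{thm:kraft}
Suppose that the chain is aperiodic and that its varentropy rate $\lim_n\operatorname{Var}(K_n)/n$ is positive. For a real sequence $(\rho_n)$, there is an injective code with $\sup_n(\widetilde L_n-H_n-\rho_n)<\infty$ if and only if
\begin{equation}\label{eq:kraft}
\sup_{s\ge1}\ \frac1s\sum_{s^2\le n<(s+1)^2}2^{-\rho_n}<\infty .
\end{equation}
\end{theorem}

\begin{proof}
For every initial law, $\EE[(K_n-nh)^2]\lesssim n$. By the Berry--Esseen theorem for Markov chains \cite{Nagaev}, the distribution function of $(K_n-nh)/\sqrt n$ is within $O(n^{-1/2})$ of a nondegenerate Gaussian one. So $K_n$ lies in any unit interval with probability $O(n^{-1/2})$.

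\smallskip
\noindent\emph{(i) Necessity.}
It suffices to treat $\rho_n=\widetilde L_n-H_n$. Fix $s$. The terms with $\rho_n>0$ add at most $2s+1$ to the sum in \eqref{eq:kraft}. Let $\Sigma$ be the sum of the other terms, and assume $\Sigma>0$. Independently of the source, draw $\nu$ from these other blocklengths with probabilities $2^{-\rho_n}/\Sigma$. Put $U:=X_1^\nu$ and $\ell:=|\widetilde C(U)|$. Injectivity gives $H(U)\le H(\ell)+\EE[\ell]$. Also $H(U)=H(\nu)+\EE[H_\nu]=\log_2\Sigma+\EE[\ell]$. Hence $\log_2\Sigma\le H(\ell)$.

For $x\ge0$, a possible value $u$ of $U$ with $K(u)-|\widetilde C(u)|\ge x$ has $P(u)\le2^{-x}2^{-|\widetilde C(u)|}$ and $|\widetilde C(u)|\lesssim s^2$. Summing over codewords gives $\PP(K(U)-\ell\ge x)\lesssim s^22^{-x}$. Since $\EE[\ell]\le\EE[K(U)]$,
\[
\EE|K(U)-\ell|\le2\,\EE[(K(U)-\ell)^+]\lesssim\log_2(s+1).
\]
It follows that $\EE|\ell-hs^2|\lesssim s$. Comparison with a two-sided geometric law gives $H(\ell)\le\log_2s+O(1)$, so $\Sigma\lesssim s$.

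\smallskip
\noindent\emph{(ii) Sufficiency.}
Here constants may also depend on the supremum in \eqref{eq:kraft}. Replacing $\rho_n$ by $\min\{\rho_n,0\}$ preserves the condition, and then $|\rho_n|\lesssim\log_2(n+1)$. We first note that
\begin{equation}\label{eq:local}
\PP(K_n\in[t,t+1])\lesssim\frac{n^{-1/2}}{1+(t-nh)^2/n}.
\end{equation}
Indeed, split $K_n$ into the costs of the two halves of the block. Summing over the middle state bounds their joint law by a sum of $|\mathcal X|$ product laws. On the event in \eqref{eq:local}, one half differs from $nh/2$ by at least $(|t-nh|-1)/2$. Apply Chebyshev's inequality to that half and the unit-interval bound to the other.

Let $K'(u):=K(u)+\rho_{|u|}$. By \eqref{eq:kraft} and \eqref{eq:local}, for every real $t$,
\[
\#\{u:K'(u)\in[t,t+1]\}\le2^{t+1}\sum_n2^{-\rho_n}\PP(K_n+\rho_n\in[t,t+1])
\lesssim2^t\sum_{s\ge1}\frac1{1+(t-hs^2)^2/s^2}.
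\]
The last sum is bounded, because $|t-hs^2|/s\ge h\,|s-\sqrt{t^+/h}|$. Thus $O(2^t)$ strings have $K'\le t$. Listing the strings by increasing $K'$ and assigning codewords in shortlex order gives $|\widetilde C(u)|\le K(u)+\rho_{|u|}+O(1)$. Taking expectations completes the proof.
\end{proof}

For example, under the hypotheses of Theorem~\ref{thm:kraft}, a single injective code can keep the saving $\frac12\log_2n-O(1)$ of known-length coding on a set of blocklengths if and only if that set has a bounded number of elements between consecutive squares.

\end{document}
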